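# The Width Gradient Descent Needs to Learn a Linear Dynamical System

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardt, Ma and Recht proved that gradient descent learns a linear dynamical system in polynomial time if its poles satisfy a strong condition, and that extra states can replace this condition. How many states are necessary has remained open. We answer this question for systems of order $n$ and spectral radius at most $\rho$, in terms of the memory $\tau=(1+\rho)/(1-\rho)$. At width $1.1\,n\tau$, one gradient step suffices. Below width $n\tau/49$, gradient descent needs exponentially many steps in $n$, for every polynomially conditioned parameterization and initialization with zero initial output. In the worst case, a trained recurrent model is therefore no smaller, up to a constant, than a plain convolution. Up to a logarithm, the threshold persists for random initializations with a small readout. For arbitrary optimizers and initializations trained on a final output, we show that width times number of steps must be $\tilde\Omega(n\tau)$, which is tight. The hard systems are critically damped filters shifted in frequency.

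## 1 Introduction

A linear dynamical system is the simplest recurrent network, and it is the basic layer of modern state space models (Gu et al., 2022; Orvieto et al., 2023). Its appeal is economy. A recurrence with $n$ states and memory $\tau$ can represent a convolution of length about $n\tau$. To benefit from this, training has to find the recurrence.

Hardt et al. (2018) showed that projected stochastic gradient descent does so in polynomial time when the unknown system, the *teacher*, is acquiescent. This means that its normalized characteristic polynomial maps a circle into a wedge. They also showed that a *student* with more states can learn teachers that violate the condition. With enough states, the problem reduces to linear regression on past inputs. Their work leaves open what happens in between. Does gradient descent efficiently learn every stable teacher at its true order, or at any width much smaller than regression requires?

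We show that it does not. The contributions are the following.

- The smallest width at which gradient descent, started from zero output, learns every teacher in polynomial time is $\Theta(n\tau)$ (Theorems 1 and 2). The lower bound holds even if the student starts with a much longer memory than the teacher.
- A student well below this width is exponentially close to orthogonal, together with its derivatives, to some teacher with one repeated pair of poles (Theorem 3).
- A fixed distribution of teachers defeats every initialization with a polynomially small readout, at the cost of a logarithm in the width. This also covers stochastic gradients with small square-summable steps (Theorem 4).
- Any optimizer with any initialization, trained on a final output, obeys a tradeoff between width and steps that is tight up to a logarithm (Theorem 5).

Section 2 reviews earlier work. Section 3 treats wide students, and Section 4 sets up the general model. Section 5 proves the lower bound, using teachers that are constructed in Section 6. Section 7 gives the extensions, and Section 8 concludes.

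## 2 Related Works

Linear systems can be identified efficiently by regression and moment methods (Oymak & Ozay, 2019; Bakshi et al., 2023). Our lower bounds concern recurrent training only. We study students driven by the input alone, as Hardt et al. (2018) do. Autoregressive students that also read past outputs, such as those of Sattar et al. (2026), form a different model. Söderström & Stoica (1982) studied the stationary points of our loss, but such results give no running time.

The closest negative result is the curse of memory of Li et al. (2022), which quantifies the vanishing gradients of Bengio et al. (1994). They prove exponentially long plateaus when part of the target moves to ever longer delays while the student's initial decay rates stay bounded away from zero. Our plateau argument, like theirs, rests on a small gradient and little negative curvature. Their obstruction does not apply to students initialized with slow modes, as state space models are. Ours applies to every placement of the initial poles, uses teachers of order $n$, and identifies the width at which it disappears. Morgan et al. (2026) also discuss the difficulty of training poles, and advocate fixing them.

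Lower bounds for gradient methods often come from large families of nearly orthogonal targets (Feldman et al., 2017; Shamir, 2018). Here all teachers lie close to one space of dimension $O(n\tau)$, so that approach gives only inverse polynomial correlations. We obtain exponentially small ones because projection onto the student's state space is multiplicative (Sarason, 1967).

We also use the Laguerre basis (Wahlberg, 1991) and the Arnoldi product bound from the analysis of GMRES (Moret, 1997). Lemma 5 is an analogue of the path length bound for quadratics of Gupta et al. (2021).

## 3 The Simple Case, a Wide Student

A system of width $m$ is a real triple $(A,b,c)$ with $A\in\mathbb R^{m\times m}$, acting by
$$s_t=As_{t-1}+bx_t,\qquad y_t=c^\top s_t .$$
It is stable if $A$ has spectral radius below one. Its response is the sequence $h[t]=c^\top A^tb$, $t\ge0$. We identify sequences in $\ell^2$ with power series, so that
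$$h(w)=c^\top(I-wA)^{-1}b=\frac{p(w)}{q_A(w)},\qquad q_A(w)=\det(I-wA),\quad \deg p<m. \tag{1}$$
For a sequence, $\|\cdot\|$ is the $\ell^2$ norm and $\|\cdot\|_\infty$ is the supremum of its power series on the unit disc.

Fix $\rho\in[0,1)$ and let $\tau=(1+\rho)/(1-\rho)$. A **teacher** is a response $g$ with $\|g\|=1$ of a system of width $n$ and spectral radius at most $\rho$. For stationary white inputs of unit variance, half the excess squared error of a student $h$ is
$$L=\tfrac12\|h-g\|^2 .$$
Up to the factor $\frac12$, this is the idealized risk of Hardt et al. (2018). The zero predictor has $L=0.5$.

**Theorem 1.** *Initialize $A$ as the $m\times m$ lower shift matrix, $b$ as the first coordinate vector, and $c=0$. For every teacher, one gradient step of size $1$ on $(A,b,c)$ gives*
$$\|h-g\|\le 3^ne^{-m/\tau}.$$

*Proof.* At $c=0$ the gradients in $A$ and $b$ vanish. The step sets $c=(g[0],\dots,g[m-1])$, so the error is the tail of $g$.

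Write $g=p/\prod_{i=1}^n(1-\lambda_iw)$ with $\deg p<n$, and let $B=\prod_i(w-\bar\lambda_i)/(1-\lambda_iw)$. Put $\kappa=(2\tau+1)/(2\tau-1)$. Then $\rho\kappa<1$ and $\log\kappa\ge1/\tau$. Each factor of $B$ has modulus one on $|w|=1$, and modulus at most $(\kappa-\rho)/(1-\rho\kappa)=3$ on $|w|=\kappa$.

On $|w|\ge1$, the function $g/B$ is a power series in $1/w$. Its mean square on $|w|=\kappa$ is therefore at most its mean square on $|w|=1$, which is one. Hence $\sum_tg[t]^2\kappa^{2t}\le9^n$, and
$$\Big(\sum_{t\ge m}g[t]^2\Big)^{1/2}\le3^ne^{-m/\tau}. \tag{2}$$
∎

This student merely stores past inputs. We will show that its width is optimal up to a constant.

## 4 Methods

A **model** of width $m$ is a map $\theta\mapsto(A,b,c)$ on a Euclidean space of any dimension. We write $h_\theta$ for its response.

**Definition 1.** Let $K\ge\max\{2,m,n\tau\}$. A model is *$K$-regular at $\bar\theta$* if

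1. $\|(I-wA(\bar\theta))^{-1}\|\le K$ for all $|w|\le1$, and
2. on $\|\theta-\bar\theta\|\le1/K$, the maps $A,b,c$ are $C^3$, and they and their first three derivatives have operator norm at most $K$.

It is *centered* if $h_{\bar\theta}=0$.

Dense matrices, the companion form of Hardt et al. (2018), and complex diagonal recurrences all fit this definition. The constant $K$ may be much larger than $n\tau$, so long initial memory is allowed. A zero readout centers a model. So does subtracting a frozen copy of an arbitrary initialization (Chizat et al., 2019), which doubles the width.

Let $\beta=\max\{1,\|Dh_{\bar\theta}\|^2\}$. By **gradient descent** we mean
$$\theta_{j+1}=\operatorname{Proj}_\Omega\big(\theta_j-\eta_j\nabla L(\theta_j)\big),\qquad 0<\eta_j\le1/\beta, \tag{3}$$
where $\Omega$ is a closed convex set containing $\theta_0$, possibly the whole space. The step in Theorem 1 is of this form, for a centered regular model with $\beta=1$. We split the loss as
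$$L=\tfrac12+Q-X,\qquad Q(\theta)=\tfrac12\|h_\theta\|^2,\qquad X(\theta)=\langle h_\theta,g\rangle .$$
The teacher affects training only through $X$.

We next recall standard facts on model spaces (Garcia et al., 2016). For a multiset $\Lambda$ of $M$ points in the open unit disc, let
$$V(\Lambda)=\Big\{\frac{p(w)}{\prod_{\lambda\in\Lambda}(1-\lambda w)}:\deg p<M\Big\},\qquad B_\Lambda=\prod_{\lambda\in\Lambda}\frac{w-\bar\lambda}{1-\lambda w}.$$
Then $V(\Lambda)$ is an $M$-dimensional subspace of complex $\ell^2$, and its orthogonal complement is $B_\Lambda\ell^2$. Let $\mathcal M_\psi$ denote multiplication by the power series $\psi$, an operator of norm $\|\psi\|_\infty$. The orthogonal projector onto $V(\Lambda)$ is
$$P=I-\mathcal M_{B_\Lambda}\mathcal M_{B_\Lambda}^*. \tag{4}$$

If $\Lambda$ is closed under conjugation, every real unit vector $g\in V(\Lambda)$ is the response of a system of width $M$ with eigenvalues $\Lambda$. To see this, let $A$ be the backward shift on the real sequences in $V(\Lambda)$, let $b=g$, and let $c$ read the first entry. In particular, every teacher has a realization with $\|A\|,\|b\|,\|c\|\le1$. A dense student of width $m\ge n$ can thus reach zero loss with bounded weights.

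For a stable real matrix $A$, let $V_i(A)=\{p/q_A^i:\deg p<im\}$. This is the model space in which every eigenvalue of $A$ is repeated $i$ times. These spaces increase with $i$.

**Lemma 1.** *There is a universal $C_0\ge1$ such that the following holds with $\Gamma=K^{C_0}$ and $r_0=1/(100\Gamma^3)$. If a model is $K$-regular at $\bar\theta$, then on $\|\theta-\bar\theta\|\le1/\Gamma$:*

1. *$A(\theta)$ is stable, and the first three derivatives of $h_\theta$ have norm at most $\Gamma$;*
2. *the directional derivatives of $h_\theta$ of order $i\le2$ lie in $V_{i+1}(A(\theta))$;*
3. *the projector onto $V_2(A(\theta))$ is $\Gamma$-Lipschitz in $\theta$.*

*If the model is also centered, then on $\|\theta-\bar\theta\|\le3r_0$ we have $\|\nabla^2Q\|\le1.1\beta$, and $L\ge0.49$ for every teacher.*

Lemma 1 is proven in Appendix A. Below, $C$ denotes a sufficiently large universal constant.

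## 5 Optimality of the Width $n\tau$

**Theorem 2.** *Let $n\ge6$. For every model of width $m$ that is $K$-regular and centered at $\bar\theta$, there is a teacher on which gradient descent from $\theta_0=\bar\theta$ satisfies*
$$L(\theta_j)\ge0.49\qquad\text{for all}\quad j\le K^{-C}\Big(\frac{n\tau}{48m}\Big)^{n/16}.$$

Suppose that $\tau$ and $K$ are polynomial in $n$, and fix a target loss in $(0,0.49)$. For large $n$, Theorems 1 and 2 place the least width that permits learning in polynomially many steps between $n\tau/49$ and $1.1\,n\tau$. Learning at the true order $m=n$ already takes exponential time when $\rho=0.96$.

*Proof.* We may assume $48m\le n\tau$, since otherwise only $j=0$ is covered. Apply Theorem 3 below to $V_3(A(\bar\theta))$. In its notation, $M=3m$ and $d\ge n/4$, and we have $1-\rho^2\le4/\tau$. We obtain a teacher whose projection onto this space has norm at most
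$$r^2:=\sqrt2\,\Big(\frac{48m}{n\tau}\Big)^{n/8}.$$
We may also assume $r\le r_0$, since otherwise, for large $C$, again only $j=0$ is covered.

By Lemma 1,
$$X(\bar\theta)=0,\qquad\|\nabla X(\bar\theta)\|\le\Gamma r^2,\qquad\|\nabla^2X(\bar\theta)\|\le\Gamma r^2,\qquad\|\nabla^3X\|\le\Gamma .$$
On the ball of radius $3r$ about $\bar\theta$, Taylor's theorem gives $|X|\le12\Gamma r^3$ and $\|\nabla^2X\|\le4\Gamma r$. Hence, on that ball,
$$L\ge\tfrac12-12\Gamma r^3,\qquad\|\nabla^2L\|\le\tfrac32\beta. \tag{5}$$

Let $J$ be the first index with $\|\theta_J-\bar\theta\|>r$. If there is none, Lemma 1 finishes the proof. Write $\Delta_j=\theta_{j+1}-\theta_j$. For $j<J$,
$$\|\Delta_j\|\le\eta_j\|\nabla L(\theta_j)\|\le\Gamma r^2+\tfrac32r\le2r,$$
so (5) holds along every step up to $\theta_J$. The projection in (3) gives $\langle\nabla L(\theta_j),\Delta_j\rangle\le-\|\Delta_j\|^2/\eta_j$. Therefore
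$$L(\theta_{j+1})\le L(\theta_j)-\Big(\frac1{\eta_j}-\frac{3\beta}4\Big)\|\Delta_j\|^2\le L(\theta_j)-\tfrac14\|\Delta_j\|^2 .$$
By Cauchy–Schwarz and (5),
$$r^2<J\sum_{j<J}\|\Delta_j\|^2\le4J\big(\tfrac12-L(\theta_J)\big)\le48J\Gamma r^3 .$$
Thus $J>1/(48\Gamma r)$, which exceeds the stated number of steps for large $C$. Before time $J$, Lemma 1 gives $L\ge0.49$. ∎

## 6 Critically Damped Teachers

A filter is critically damped if all of its poles coincide at one real point. Replacing a filter $f$ by $f_\zeta(w)=f(\zeta w)$, with $|\zeta|=1$, shifts it in frequency and preserves its norm. The next theorem hides such a filter from a student that may have many more states than it does.

**Theorem 3.** *Let $P$ project onto $V(\Lambda)$, where $\Lambda$ has $M$ points and is closed under conjugation. Let $d=\lfloor n/2\rfloor-1\ge1$. There is a teacher $g$, with poles only at $\rho\zeta$ and $\rho\bar\zeta$ for some $|\zeta|=1$, such that*
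$$\|Pg\|\le\sqrt2\,\Big(\frac{M(1-\rho^2)}{d}\Big)^{d/2}.$$

The proof takes three steps.

### 6.1 From Dimension to a Trace

Let $\psi$ be rational with no poles in the closed unit disc, and put $T_\psi=P\mathcal M_\psi$. The complement $B_\Lambda\ell^2$ is invariant under $\mathcal M_\psi$. It follows that
$$P(\psi f)=T_\psi Pf\qquad\text{for all }f\in\ell^2. \tag{6}$$
So the projection of a cascade of filters is a product of operators. The next lemma shows that each factor is small at a typical frequency.

**Lemma 2.** *If $\zeta$ is uniform on the unit circle, then $\mathbb E\,\|T_{\psi_\zeta}\|_{\mathrm{HS}}^2\le M\|\psi\|^2$.*

*Proof.* We have $T_{\psi_\zeta}=\sum_t\psi[t]\,\zeta^tP\mathcal M_w^t$, and the series converges absolutely in Hilbert–Schmidt norm. The functions $\zeta^t$ are orthonormal, so the expectation equals $\sum_t|\psi[t]|^2\|P\mathcal M_w^t\|_{\mathrm{HS}}^2$. Finally, $\|P\mathcal M_w^t\|_{\mathrm{HS}}^2\le\operatorname{tr}P=M$. ∎

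### 6.2 From the Trace to a Polynomial

**Lemma 3.** *For every operator $T$ of finite rank, vector $v$ and integer $d\ge1$, some monic polynomial $\pi$ of degree $d$ satisfies*
$$\|\pi(T)v\|\le\big(\|T\|_{\mathrm{HS}}^2/d\big)^{d/2}\|v\|.$$

*Proof.* If $v,Tv,\dots,T^dv$ are linearly dependent, a monic polynomial of degree $d$ annihilates $v$. Otherwise, orthonormalize them in order, obtaining $v_0,\dots,v_d$. Let $\delta_i$ be the distance from $T^iv$ to the span of its predecessors. Then $\delta_0=\|v\|$ and $\delta_i=\delta_{i-1}|\langle Tv_{i-1},v_i\rangle|$.

The minimum of $\|\pi(T)v\|$ over monic $\pi$ of degree $d$ is $\delta_d$. Since $\sum_i|\langle Tv_{i-1},v_i\rangle|^2\le\|T\|_{\mathrm{HS}}^2$, the arithmetic–geometric mean inequality gives the bound. ∎

### 6.3 From the Polynomial to a Teacher

Define the Laguerre functions by
$$\varphi(w)=\frac{w-\rho}{1-\rho w},\qquad e_i(w)=\frac{\sqrt{1-\rho^2}}{1-\rho w}\,\varphi(w)^i .$$
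The functions $e_0,\dots,e_{\nu-1}$ are an orthonormal basis of the model space with $\rho$ repeated $\nu$ times. They satisfy $e_i(1)=\|e_i\|_\infty=\sqrt\tau$.

We pass from complex filters to real ones as follows. Let $F\ne0$ lie in a model space with at most $n/2$ points, all of modulus at most $\rho$. The real and imaginary parts of the sequence $F$ lie in the model space formed by these points and their conjugates. Let $\mathsf g(F)$ be the part of larger norm, normalized, with ties going to the real part. Then $\mathsf g(F)$ is a teacher. Since $P$ commutes with conjugation of sequences,
$$\|P\mathsf g(F)\|\le\sqrt2\,\|PF\|/\|F\|. \tag{7}$$

*Proof of Theorem 3.* Let
$$\chi=\varphi+\rho=\frac{(1-\rho^2)w}{1-\rho w},\qquad\text{so that}\quad\|\chi\|^2=1-\rho^2 .$$
By Lemma 2 there is a $\zeta$ for which $T=T_{\chi_\zeta}$ has $\|T\|_{\mathrm{HS}}^2\le M(1-\rho^2)$. Take $\pi$ from Lemma 3 with $v=P(e_0)_\zeta$, and set
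$$F=\big(e_0\,\pi(\chi)\big)_\zeta .$$
By (6), $PF=\pi(T)v$. Since $\|v\|\le1$, this gives $\|PF\|\le(M(1-\rho^2)/d)^{d/2}$.

On the other hand, $\pi(\varphi+\rho)$ is a monic polynomial of degree $d$ in $\varphi$. Thus $e_0\pi(\chi)$ equals $e_d$ plus a combination of $e_0,\dots,e_{d-1}$, and $\|F\|\ge1$. The filter $F$ lies in the model space with $\rho\zeta$ repeated $d+1\le n/2$ times. By (7), the teacher $g=\mathsf g(F)$ has the required property. ∎

## 7 Random Initializations and Other Optimizers

The teacher in Theorem 2 depends on the initialization. We now remove this dependence. Fix an integer $1\le k\le n/2$, let $N=\lfloor n/(2k)\rfloor\ge n/(4k)$, and define
$$\psi=\frac1{N\sqrt\tau}\sum_{i<N}e_i .$$
Then $\psi(1)=\|\psi\|_\infty=1$ and $\|\psi\|^2=1/(N\tau)$. Let $\mu_k$ be the law of the teacher $g=\mathsf g(\psi_\zeta^k)$ for uniform $\zeta$. It depends only on $n$, $\tau$ and $k$.

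The power $\psi^k$ lies in the span of $e_0,\dots,e_{Nk-1}$. Cauchy–Schwarz gives $1=\psi(1)^k\le\sqrt{Nk\tau}\,\|\psi^k\|$. By (7),
$$\|Pg\|\le\sqrt{n\tau}\,\|P\psi_\zeta^k\|. \tag{8}$$

### 7.1 Small readouts

A model has a *free readout* if $\theta=(u,c)$ and $(A,b)$ depends only on $u$. In this case $Q=\frac12c^\top W(u)c$, where $W(u)=\sum_tA^tbb^\top(A^\top)^t$ is the controllability Gramian.

**Theorem 4.** *Let a model of width $m$ with a free readout be $K$-regular at $\bar\theta=(u_0,0)$. Start at $(u_0,c_0)$ with $\|c_0\|\le K^{-C}$, use no projection, and draw the teacher from $\mu_k$. Put*
$$J_*=K^{-C}\Big(\frac{n\tau}{128km}\Big)^{k/2}.$$

1. *With probability at least $0.9$, gradient descent has $L(\theta_j)\ge0.49$ for all $j\le J_*$.*
2. *Suppose also that $W(u_0)\succeq I/K$. Replace the gradients by conditionally unbiased estimates whose conditional mean squared error is at most $K$ within distance $1/K$ of $\bar\theta$. For deterministic steps with $\sum_j\eta_j^2\le K^{-C}$, the same conclusion holds with probability at least $0.8$.*

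The choice $k=\min\{\lfloor n/2\rfloor,\lfloor n\tau/(512m)\rfloor\}$, when positive, gives $J_*\ge K^{-C}2^k$. For polynomial $K$, polynomial running time therefore requires $m=\Omega(n\tau/\log n)$. If the initialization is random, Fubini's theorem gives a single teacher on which it fails with the stated probability. Appendix D gives a version with diagonal teachers of bounded weights.

The proof uses two lemmas, both stated for the model of Theorem 4. The first shows that the teacher is hidden on a whole ball. Let $P_\theta$ project onto $V_2(A(\theta))$.

**Lemma 4.** *Let $F=\psi^{(1)}\cdots\psi^{(k)}$, where the factors are rational with $\|\psi^{(i)}\|_\infty\le1$ and $\|\psi^{(i)}\|^2=1/D$ for some $D\le K$. With probability at least $0.9$ over $\zeta$,*
$$\|P_\theta F_\zeta\|\le(32m/D)^{k/2}\qquad\text{whenever }\|\theta-\bar\theta\|\le r_0 .$$

*Proof.* Let $a_i(\theta)=\|P_\theta\mathcal M_{\psi^{(i)}_\zeta}\|$. By Lemma 2 and Markov's inequality, with probability at least $0.9$ the average of the $a_i(\bar\theta)^2$ is at most $20m/D$. By Lemma 1, each $a_i$ differs from $a_i(\bar\theta)$ by at most $\Gamma r_0\le\sqrt{m/D}$ on the ball. There, the average of the $a_i(\theta)$ is at most $(\sqrt{20}+1)\sqrt{m/D}\le\sqrt{32m/D}$. By (6), $\|P_\theta F_\zeta\|\le\prod_ia_i(\theta)$, and the arithmetic–geometric mean inequality finishes the proof. ∎

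The second lemma shows that unlearning the initial output moves the parameters very little, however ill-conditioned the Gramian is. It is proven in Appendix B.

**Lemma 5.** *Suppose that $\|\nabla X\|\le\epsilon\le r_0/2$ on the ball $\|\theta-\bar\theta\|\le r_0$, and that the unprojected iterates $\theta_0=(u_0,c_0),\dots,\theta_{J-1}$ lie in this ball. Then*
$$\sum_{j<J}\|\theta_{j+1}-\theta_j\|\le6\big(\|c_0\|+\epsilon(J+1)\big)\sqrt{\log(J+1)} .$$

*Proof of Theorem 4.* For large $C$, the initial point lies in the ball of radius $r_0$, where $L\ge0.49$. We may therefore assume $J_*\ge1$. Apply Lemma 4 with $D=N\tau$. By (8) and Lemma 1, with probability at least $0.9$ we have, on the ball,
$$\|\nabla X\|\le\epsilon:=\Gamma\sqrt{n\tau}\,\Big(\frac{128km}{n\tau}\Big)^{k/2},\qquad\text{where}\quad\epsilon J_*\le\Gamma K^{1/2-C}. \tag{9}$$
In particular, $\epsilon\le r_0/2$ for large $C$.

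Suppose that the first exit from the ball occurs at a time $J\le J_*$. Since $J_*\le K^K$, we have $\log(J+1)\le K^2$. Lemma 5 gives
$$r_0<K^{-C}+6K\big(K^{-C}+2\Gamma K^{1/2-C}\big),$$
which is false for large $C$. This proves part 1. Part 2 is proven in Appendix C. ∎

### 7.2 Arbitrary optimizers

An optimizer could search for the teacher by moving its poles on purpose. To cover this, define a **learner of width $M$** to be any randomized procedure that runs for $R\ge1$ rounds. In each round it adaptively chooses a stable pair $(A,b)$ of width at most $M$. It then receives $S\ge1$ independent copies of the final state and output,
$$s=\sum_{t\ge0}A^tb\,x_{-t},\qquad y=\sum_{t\ge0}g[t]\,x_{-t},$$
where the inputs are independent standard Gaussians. At the end it returns a stable system of width at most $M$.

By (1), the state of a student of width $m$ and its first parameter derivatives are filters in $V_2(A)$. They are thus linear functions of one state of width $2m$. A learner with $M=2m$ can consequently compute exact minibatch gradients of any loss on the final output. This includes momentum, Adam, Gauss–Newton steps, injected noise and restarts, from any initialization.

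**Theorem 5.** *Let $k=\lceil\log_2(100R\sqrt{Sn\tau})\rceil$, and suppose that $k\le n/2$. For a teacher drawn from $\mu_k$, every learner of width $M$ satisfies*
$$\Pr[L\le0.49]\le0.01+\frac{16kM(R+1)}{n\tau}.$$

Success with probability one half thus requires $MR=\Omega(n\tau/k)$. Appendix E shows that $MR=O(n\tau)$ suffices for constant accuracy when $n\le M\le n\tau$.

*Proof.* Let $P_A$ project onto $V_1(A)$, and call $A$ *blind* if $\|P_A\mathcal M_{\psi_\zeta}\|\le\frac12$. By (6) and (8), a blind matrix satisfies
$$\|P_Ag\|\le\gamma:=\sqrt{n\tau}\,2^{-k}\le\frac1{100R\sqrt S}.$$

Consider a reference run in which each $y$ is replaced by an independent standard Gaussian. Its $R+1$ matrices, including the returned one, are independent of $\zeta$. By Lemma 2 and Markov's inequality, each of them fails to be blind with probability at most $4M/(N\tau)\le16kM/(n\tau)$.

Fix $\zeta$ and a blind $A$. The coordinates of $s$ are filters in $V_1(A)$, so $\operatorname{Var}(y\mid s)\ge1-\gamma^2$. The relative entropy of a real sample with respect to a reference sample is the mutual information of $s$ and $y$. It is at most $-\frac12\log(1-\gamma^2)\le\gamma^2$. By Pinsker's inequality, the two batches are within total variation distance $\gamma\sqrt S$.

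Couple the two runs round by round. Except with probability $R\gamma\sqrt S+16kM(R+1)/(n\tau)$, they agree and return a system with a blind matrix. Such a system has $L\ge\frac12(1-\gamma^2)>0.49$. ∎

## 8 Conclusion

A recurrence can represent a filter of length $n\tau$ with $n$ states. Gradient descent from zero output needs $\Theta(n\tau)$ states to learn all such filters efficiently. For this form of training, a restriction on the teacher or a large overparameterization is therefore necessary.

The exponential bounds assume stable step sizes and either zero initial output or a small readout. For unrestricted initializations we prove only the tradeoff of Theorem 5. The exact constant in the threshold, and the logarithm lost in Theorem 4, remain undetermined.

## A Proof of Lemma 1

If $\|\theta-\bar\theta\|\le1/(2K^2)$, then $\|A(\theta)-A(\bar\theta)\|\le1/(2K)$. A Neumann series gives $\|(I-wA(\theta))^{-1}\|\le2K$ on the closed disc, so $A(\theta)$ is stable. Each derivative of $h_\theta$ of order at most three is a sum of boundedly many products of this resolvent with $b$, $c$ and derivatives of $A,b,c$. Its supremum norm, and hence its $\ell^2$ norm, is $K^{O(1)}$. This proves part 1.

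Differentiating (1) $i$ times in $\theta$ gives a fraction with denominator $q_A^{i+1}$ and numerator of degree below $(i+1)m$. This proves part 2.

On the unit circle, the Blaschke product of $V_2(A)$ is $(w^m\overline{q_A}/q_A)^2$. Along a unit direction,
$$|\partial q_A/q_A|=\big|\operatorname{tr}\big((I-wA)^{-1}\partial A\big)\big|\le2mK^2 .$$
The Blaschke product is therefore $8mK^2$-Lipschitz in supremum norm. By (4), the projector is $16mK^2$-Lipschitz. This proves part 3.

Finally, let the model be centered and let $\|\theta-\bar\theta\|\le3r_0$. Then $\|h_\theta\|\le3\Gamma r_0\le0.01$, so $L\ge\frac12(0.99)^2\ge0.49$. Also,
$$\|\nabla^2Q\|\le\|Dh_\theta\|^2+\|h_\theta\|\,\|D^2h_\theta\|\le(\sqrt\beta+0.01)^2+3\Gamma^2r_0\le1.1\beta .$$
∎

## B Proof of Lemma 5

Write $\Delta_j=\theta_{j+1}-\theta_j$ and $Q_j=Q(\theta_j)$, and put
$$\sigma_j=1/\beta+\sum_{i<j}\eta_i,\qquad a_j=\|c_0\|+\epsilon\sigma_j .$$
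Since $\nabla Q(\bar\theta)=0$, we have $\|\Delta_j\|\le1.1r_0+\epsilon\le2r_0$ for $j<J$. Thus $\|\nabla^2Q\|\le\frac32\beta$ along each of these steps.

The Gramian is a diagonal block of $\nabla^2Q$, so $0\preceq\eta_jW(u_j)\preceq\frac32I$. Hence
$$\|(I-\eta_jW(u_j))c_j\|^2\le\|c_j\|^2-\eta_jQ_j. \tag{10}$$
The teacher adds a vector of norm at most $\eta_j\epsilon$ to this update. By induction $\|c_j\|\le a_j$, and
$$\|c_{j+1}\|^2\le\|c_j\|^2-\eta_jQ_j+a_{j+1}^2-a_j^2 .$$
Summing gives $\sum_{j<J}\eta_jQ_j\le a_J^2$.

Next, $\nabla Q(\theta_j)=-\Delta_j/\eta_j+\nabla X(\theta_j)$. Smoothness gives
$$Q_{j+1}\le Q_j-\frac{\|\Delta_j\|^2}{4\eta_j}+\epsilon\|\Delta_j\|\le Q_j-\frac{\|\Delta_j\|^2}{8\eta_j}+2\eta_j\epsilon^2 .$$
Multiply by $\sigma_{j+1}=\sigma_j+\eta_j$ and sum. Since $Q_0\le\beta\|c_0\|^2/2$,
$$\sum_{j<J}\frac{\sigma_{j+1}}{8\eta_j}\|\Delta_j\|^2\le\frac{Q_0}\beta+a_J^2+2\epsilon^2\sigma_J^2\le4a_J^2 .$$
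Finally, $\sum_{j<J}\eta_j/\sigma_{j+1}\le\log(\sigma_J/\sigma_0)\le\log(J+1)$. Cauchy–Schwarz bounds $\sum_{j<J}\|\Delta_j\|$ by $a_J\sqrt{32\log(J+1)}$, and $\sigma_J\le J+1$. ∎

## C Proof of Theorem 4, Part 2

Fix a teacher for which (9) holds. On the ball of radius $r_0$, Lemma 1 shows that $W$ is $2\Gamma^2$-Lipschitz. Hence $W\succeq I/(2K)$ there, and
$$\|\nabla_uQ\|\le\Gamma^2\|c\|^2\le4K\Gamma^2Q .$$
For large $C$, every step satisfies $\eta_j\le1/\beta$. Let $J$ be the smaller of $\lfloor J_*\rfloor$ and the first exit time from the ball. On the event $j<J$, inequality (10) gives
$$\mathbb E\big[\|c_{j+1}\|^2\mid\text{past}\big]\le\|c_j\|^2-\eta_jQ_j+3\epsilon+K\eta_j^2 .$$
Summing up to the bounded stopping time $J$,
$$\mathbb E\|c_J\|^2+\mathbb E\sum_{j<J}\eta_jQ_j\le\omega:=K^{-2C}+3\Gamma K^{1/2-C}+K^{1-C}.$$

The displacement $u_J-u_0$ consists of the drift from $Q$, the drift from $X$, and a martingale of second moment at most $\omega$. Therefore
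$$\mathbb E\|\theta_J-\bar\theta\|\le(4K\Gamma^2+1)\omega+2\sqrt\omega .$$
For large $C$ this is at most $r_0/10$. By Markov's inequality, the iterates leave the ball by time $J_*$ with probability at most $0.1$. ∎

## D Diagonal Teachers

A diagonal student cannot represent a repeated pole exactly. The following variant shows that the obstruction does not come from this limitation.

**Proposition 1.** *Let $k=\lfloor n/2\rfloor\ge1$ and $\tau\ge162n^4m$. Theorem 4 holds with $J_*=K^{-C}(\tau/(162n^4m))^{k/2}$ for another distribution of teachers that depends only on $n$ and $\tau$. Each of these teachers is the real or imaginary part of a combination of $k$ single-pole filters of unit norm, with a coefficient vector of norm at most $2$.*

*Proof.* Let $\alpha=8k(1-\rho)$, and define
$$\psi^{(j)}(w)=\frac{1-\rho}{1-\rho e^{\mathrm ij\alpha}w},\qquad F=\prod_{j=1}^k\psi^{(j)} .$$
Each factor has supremum norm one and squared norm $1/\tau$. The assumption on $\tau$ implies $\rho\ge0.8$ and $k\alpha\le\pi$.

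Two normalized factors whose angles differ by $\vartheta\in[\alpha,\pi]$ have an inner product of modulus
$$\frac{1-\rho^2}{|1-\rho^2e^{\mathrm i\vartheta}|}\le\frac{\pi(1-\rho)}{\rho\,\vartheta}\le\frac1{2k}.$$
Their Gram matrix is therefore at least $I/2$. By partial fractions, $F/\|F\|$ is a combination of the normalized factors, with a coefficient vector of norm at most $\sqrt2$. The teachers $g=\mathsf g(F_\zeta)$ thus have the stated form.

The same expansion gives $|F(1)|\le\sqrt{n\tau}\,\|F\|$, while directly $|F(1)|\ge(9k^2)^{-k}$. By (7) and Lemma 4 with $D=\tau$, with probability at least $0.9$ we have
$$\|P_\theta g\|\le\sqrt{2n\tau}\,(162n^4m/\tau)^{k/2}$$
on the ball of radius $r_0$. The rest of the proof of Theorem 4 is unchanged. ∎

## E A Learner That Nearly Attains Theorem 5

Let $M\ge\max\{n,2\}$ and $0<\varepsilon<1$, and put $\ell=\lceil\tau(n\log3+\log(1/\varepsilon))\rceil$. Consider the poles $z_j=e^{-1/\ell}e^{2\pi\mathrm ij/\ell}$ for $0\le j<\ell$. Each uses two real states, so all of them can be queried in $\lceil\ell/\lfloor M/2\rfloor\rceil$ rounds.

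The complex state $s=\sum_tz_j^tx_{-t}$ satisfies $\mathbb E[sy]=g(z_j)$ and $\mathbb E|sy|^2=O(\ell)$. Take the inverse discrete Fourier transform of the sample means, and multiply entry $t$ by $e^{t/\ell}$. For $t<\ell$, the result has expectation
$$g[t]+\sum_{i\ge1}e^{-i}g[t+i\ell].$$
Set all later entries to zero. By (2), the bias has norm at most $2\varepsilon$. By Parseval's identity, the total variance is $O(\ell/S)$.

With $S=O(\ell/\varepsilon^2)$, the estimate is within $3\varepsilon$ of $g$ with probability at least $0.9$. Return any teacher within $3\varepsilon$ of the estimate, if one exists. On this event the result has width at most $n$ and lies within $6\varepsilon$ of $g$. ∎
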